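# Optimal Rates for Generalized Conformalization Through Kinks

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction needs the fitted model as a function of the candidate label. For estimators with piecewise $C^r$ losses and regularizers, Li (2024) described this solution path by a differential equation that is valid locally, away from kinks. We give a global and quantitative theory for $r\ge3$, allowing nonlinear constraints, non-unique multipliers and infinitely many kinks. A corrected equation holds outside a countable set, and its integral is the whole path. The path is uniformly $\varepsilon$-close to a piecewise polynomial with $O(\varepsilon^{-2/r})$ pieces, and this exponent is sharp even for the squared loss. For Lipschitz paths, one algorithm returns certified enclosures from $O(\varepsilon^{-2/r})$ queries in the worst case, and from $\tilde O(\varepsilon^{-1/(r-1)})$ queries on average when noisy labels enter through a smooth loss. The first bound is optimal, and the second is optimal up to logarithms.

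## 1 Introduction

Conformal prediction [2] turns a symmetric learning algorithm into a prediction set with finite-sample coverage for exchangeable data. Its full version uses every observation for both fitting and calibration. The price is one fit per candidate label, so in regression a whole curve of estimators is needed. This curve is the *solution path*.

Lei [3] traces the piecewise linear path of the Lasso. Ndiaye and Takeuchi [4] treat smooth convex losses on a grid, which under strong convexity takes $O(1/\varepsilon)$ fits for accuracy $\varepsilon$ in the weights. Bisection is faster if the prediction set is known to be an interval [5]. Other recent methods replace the set by a cheaper one whose tightness depends on algorithmic stability [6, 7].

Li [1] considers piecewise $C^r$ ($PC^r$) losses and regularizers with affine constraints. The main result there, Theorem 3, states that near a label that is not a kink the path is $C^1$ and solves an ordinary differential equation (ODE). It does not say what happens across kinks, or how much work an accuracy $\varepsilon$ requires. Kinks cannot in general be handled one at a time. With $a(z)=e^{-1/z^2}\sin(1/z)$, the minimizer of $\frac12(w-a(z))^2+\max\{0,-w\}$ is $\max\{a(z),0\}$, which has infinitely many.

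Sensitivity analysis supplies local results. Under a strong second-order condition, solutions are continuous [11] and directionally differentiable [12, 13]. Second directional derivatives are studied in [15]. Smooth pieces are obtained in [10, 14] under constant-rank hypotheses. Global rates are available when the objective [8] or the path itself [9] is smooth.

**Table 1:** Guarantees for the entire path.

| Reference | Objective | Kinks | Cost of accuracy $\varepsilon$ |
|---|---|---|---|
| [3] | Quadratic and $\ell_1$ | Simple | One step per kink |
| [4] | Smooth loss, strongly convex | Arbitrary | $O(\varepsilon^{-1})$ |
| [8] | Smooth, strongly convex | None | $O(\varepsilon^{-1/2})$ |
| [1] | $PC^r$, affine constraints | Excluded from the theorem | No bound |
| **This paper** | $PC^r$, $C^r$ constraints | Arbitrary | $\Theta(\varepsilon^{-2/r})$ |
| **This paper**, noisy labels | Same, with smooth loss | Arbitrary | $\tilde\Theta(\varepsilon^{-1/(r-1)})$ |

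This leaves the following question.

*How much of the smoothness of the pieces does the whole path inherit?*

### 1.1 Our contributions

**A global equation.** Theorem 1 extends the ODE of [1] to all but countably many labels and adds the terms needed when several pieces of a loss or regularizer tie. It also shows that the path has finite length and equals the integral of the ODE.

**The sharp order of smoothness.** A smooth $C^r$ problem has a path with approximation order $r-1$. For $PC^r$ problems the order is exactly $r/2$ (Theorems 2 and 3).

**Optimal complexity.** Algorithm 1 attains the worst-case rate. Under label noise it recovers the rate of the smooth case up to logarithms (Theorem 4). Theorem 5 gives the matching lower bounds.

Several tools are borrowed. Replacing smooth data by Taylor polynomials and counting with semialgebraic geometry is Yomdin's method [17]. Lemma 2 is a variant of the Hölder stability estimate of Gfrerer [16]. The allocation of knots across scales is standard in nonlinear approximation [18], and the noise model is in the spirit of smoothed analysis [20].

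## 2 Background

**Notation.** Norms are Euclidean unless marked, and $\nabla$ acts on $w$. We write $U^+$ for the pseudoinverse. Constants $c$, $C$ and those in $O(\cdot)$ may depend on the problem, but not on $\varepsilon$ or the step size $h$. A tilde hides a power of $\log(1/\varepsilon)$.

### 2.1 Model and assumptions

Given $(x_i,y_i)_{i\le n}$, a new covariate $x_{n+1}$ and a candidate $y_{n+1}=z$, consider
$$
\min_{w\in\mathbb R^p}\ \sum_{i=1}^{n+1}L_i(y_i,\eta_w(x_i))+\sum_j\lambda_j\Omega_j(w)\quad\text{s.t.}\quad G_i(w)=0\ (i\in E),\quad G_j(w)\le0\ (j\in I).\tag{1}
$$
The parameter is $s=(z,u)$, where $u$ lists any other data we wish to vary, such as the training labels. After rescaling, $s\in[0,1]^d$. Except in Theorem 4(b), $u$ is fixed, so one may take $d=1$ and $s=z$.

**Definition 1.** A continuous function is $PC^r$ if there are finitely many $C^r$ functions, its *selections*, such that at every point it equals one of them.

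**Assumption 1.** For an integer $r\ge3$, each loss and regularizer is $PC^r$ in $(w,s)$, and each constraint is $C^r$.

### 2.2 Conformal prediction

Let $w^\star(z)$ be the fit and $R_i(z)=|y_i-\eta_{w^\star(z)}(x_i)|$. Let $\bar R(z)$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of these $n+1$ scores, and put
$$\Gamma_\delta=\{z:R_{n+1}(z)\le \bar R(z)+\delta\}.$$
Then $\Gamma_0$ is the full conformal set within the search range. Suppose all fitted values are known to accuracy $\varepsilon$, uniformly in $z$. Order statistics are 1-Lipschitz in the maximum norm, so the set computed from the approximate scores with slack $2\varepsilon$ lies between $\Gamma_0$ and $\Gamma_{4\varepsilon}$. A uniform enclosure of the path therefore loses no coverage.

## 3 Main results

### 3.1 Surrogate function

As in [1], we move the constraints into the objective by adding $\rho\sum_{E}|G_i|+\rho\sum_{I}\max\{0,G_j\}$. The result is a finite sum $F=\sum_b\varphi_b$ of $PC^r$ functions.

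List all their selections as $(D_k)_{k\in K}$. The selections of one summand form a *block*. We write $k\sim l$ for members of the same block, and $\varphi_{(k)}$ for the summand that owns $k$. Sets $S\subseteq K$ always meet every block. Let $\Delta_S$ be the set of nonnegative vectors supported in $S$ whose entries sum to one on each block. Put
$$\mathcal L(w,\theta,s)=\sum_k\theta_kD_k(w,s).$$
At $(w^\star(s),s)$ define
$$
\begin{aligned}
A(s)&=\{k:D_k=\varphi_{(k)}\},&\Lambda(s)&=\{\theta\in\Delta_{A(s)}:\nabla\mathcal L=0\},\\
H(\theta)&=\nabla^2\mathcal L,&\mathcal V(\theta)&=\{v:(\nabla D_k-\nabla D_l)^\top v=0\text{ if }k\sim l,\ \theta_k\theta_l>0\}.
\end{aligned}
$$
The condition $\Lambda(s)\neq\emptyset$ is the first-order condition (8)–(9) of [1].

**Assumption 2.** The map $w^\star$ is continuous. For every $s$, the set $\Lambda(s)$ is nonempty, and $H(\theta)$ is positive definite on $\mathcal V(\theta)$ for every $\theta\in\Lambda(s)$.

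This is the strong second-order condition of Kojima [11]. It requires neither convexity nor strict complementarity, and it puts no rank condition on the active gradients. For constrained problems we take $\rho$ larger than all Lagrange multipliers in absolute value, which is possible under the Mangasarian–Fromovitz condition.

We speak of the *strongly convex case* when $F$ and every $\mathcal L(\cdot,\theta,s)$ are $\mu$-strongly convex in $w$. There the minimizer satisfies Assumption 2 automatically. Assumptions 1 and 2 are in force from now on.

### 3.2 Conformal path characterization

Let $c$ be the vector of *tie functions* $D_k-D_l$, for $k\sim l$ in $A(z)$. Let $U$ be its Jacobian in $w$ at $(w^\star(z),z)$. The *signature* of $z$ is the pair $(A(z),\operatorname{rank}U)$. For $\theta\in\Lambda(z)$ and a matrix $N$ whose columns are a basis of $\ker U$, set
$$P=N\big(N^\top H(\theta)N\big)^{-1}N^\top,$$
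with $P=0$ if the kernel is trivial.

**Theorem 1.**

(a) *The path is $C^{r-1}$ on every open interval of constant signature. The union of these intervals is dense.*

(b) *Outside a countable set of labels the path is differentiable, and for every $\theta\in\Lambda(z)$,*
$$
\frac{dw^\star}{dz}=-P\,\partial_z\nabla\mathcal L-\big(\mathrm{Id}-PH(\theta)\big)U^+\partial_zc.\tag{2}
$$

(c) *The path has finite length and is absolutely continuous. Hence $w^\star(z)-w^\star(0)$ is the integral of (2) over $[0,z]$, for every $z$.*

When the only ties come from active affine constraints, (2) is equation (13) of [1], up to the time change used there. In general the other ties must be included in $U$. For example, $\frac12(z-w)^2+|w|$ has $w^\star=0$ for $|z|<1$, with interior weights $(1\pm z)/2$. Equation (13) of [1], as printed, gives slope $1$ there, while (2) gives $0$.

Parts (a) and (b) build on classical sensitivity analysis. Part (c) needs the multiscale argument that also yields the next theorem.

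### 3.3 Piecewise polynomial structure

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a piecewise polynomial curve $\hat w$, of degree at most $\lfloor r/2\rfloor$ and with $O(\varepsilon^{-2/r})$ pieces, such that $\sup_z\|\hat w(z)-w^\star(z)\|\le\varepsilon$.*

The theorem does not assume that the path is Lipschitz or that its kinks are finite in number.

All our lower bounds use one family of least squares problems, with $p=2$, $n=1$ and convex regularizer:
$$
F=\tfrac12(z-w_1)^2+\tfrac12(y_1-w_2)^2+\Omega(w),\qquad \Omega(w)=\tfrac12\|w\|^2+\big|g(w_1)\chi(w_2)-f(w_1)\big|.\tag{3}
$$
Here $\chi$ is a fixed smooth function of compact support with $\chi(v)=v$ on $[-1,1]$. The functions $f,g\in C^r$ have $C^2$ norms below a small constant, so that $|g|\le 1$ and both selections of $\Omega$ are convex. These problems are strongly convex with $\mu=1$, and their paths are uniformly Lipschitz.

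**Theorem 3.** *For every $r\ge3$ there is a problem (3) with the following property. For all small $\varepsilon$, any piecewise polynomial within $\varepsilon$ of $w_2^\star$, with pieces of degrees $d_1,d_2,\dots$, satisfies*
$$\sum_i(d_i+1)\ge c\,\varepsilon^{-2/r}\big/\log^3(1/\varepsilon).$$

No solver with piecewise polynomial output can therefore improve the exponent $2/r$, whatever its order or step-size rule.

## 4 Fast conformalization algorithm

In this section we also assume $\|w^\star(s)-w^\star(s')\|\le\kappa\|s-s'\|_\infty$. This is automatic in the strongly convex case when $s$ enters only through $C^2$ summands. Let $M$ bound the derivatives of the selections, up to order $r$, within distance 1 of the graph of $w^\star$.

A *query* is either an exact refit, or an evaluation at one point of the summands and of the derivatives of the selections up to order $r$. The goal is to enclose $a_i^\top w^\star(z)$ for finitely many given vectors $a_i$. Coordinate vectors give the whole path, and $a_i=x_i$ gives the fitted values of a linear model.

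### 4.1 Enclosing the path by tubes

Fix $\bar s$ and $\bar w=w^\star(\bar s)$. Let $\tilde D_k$ be the Taylor polynomial of $D_k$ of degree $r-1$ at $(\bar w,\bar s)$, and let $\tilde{\mathcal L}=\sum_k\theta_k\tilde D_k$. The *tube* $\mathcal T_S(\bar s,h,B)$ consists of all $(s,w,\theta)$ with $s\in[0,1]^d$, $\|s-\bar s\|_\infty\le h$, $\theta\in\Delta_S$ and
$$
\|w-\bar w\|\le Bh,\qquad\|\nabla\tilde{\mathcal L}\|\le Bh^{r-1},\qquad|\tilde D_k-\tilde D_l|\le Bh^r\quad(k\sim l\text{ in }S).\tag{4}
$$
We declare the tube empty unless $|D_k-\varphi_{(k)}|\le Bh$ at $(\bar w,\bar s)$ for all $k\in S$.

Lemma 1 gives a constant $B_0$, computable from $M$, $\kappa$, $r$ and the dimensions, for which the tubes contain the path. Tubes are semialgebraic, so they can be processed without locating any kink.

Decrease $\varepsilon$ by a bounded factor so that $\varepsilon^{1/(r-1)}$ and $\varepsilon^{2/r}$ are powers of two, and set
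$$
h_0=\tfrac12\varepsilon^{1/(r-1)},\qquad h_{j+1}=\max\big\{h_j^r/\varepsilon,\ \min\{\varepsilon^{2/r},h_j/2\}\big\}.\tag{5}
$$

> **Algorithm 1: Certified path enclosure**
>
> Queue the dyadic intervals of length $h_0$ in $[0,1]$. For each queued interval $J$, of length $h_j$:
>
> 1. Query at its midpoint $\bar z$ and form the tubes $\mathcal T_S((\bar z,u),h_j,B_0)$ over $J\times\{u\}$.
> 2. For each $i$, map their union to the plane by $(z,w,\theta)\mapsto(z,a_i^\top w)$ and compute a cylindrical decomposition of the image.
> 3. Refit once in each cell of $J$ to identify the band that contains the path. This gives bounds $\mathrm{lo}_i\le a_i^\top w^\star\le\mathrm{hi}_i$ on $J$ (Lemma 3).
> 4. Queue each dyadic subinterval of length $h_{j+1}$ that contains a point where some $\mathrm{hi}_i-\mathrm{lo}_i>\varepsilon$. Output the bounds on the rest of $J$.

### 4.2 Efficiency

**Definition 2.** A coordinate $s_i$ of $s$ is *informative* for $a_i$ if $\partial_{s_i}\mathcal L(w,\theta,s)=\Phi_i(a_i^\top w,s)$ for a $C^1$ function $\Phi_i$ whose derivative in its first argument never vanishes.

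In a linear model with a $C^r$ loss satisfying $\partial_y\partial_\eta L\ne0$, every label $y_i$ is informative for $x_i$, including $y_{n+1}=z$. This covers the squared, log-cosh and canonical generalized linear losses, with any $PC^r$ regularizer and $C^r$ constraints. For other losses one can add a random term $-u^\top w$ to the objective. This keeps the symmetry in the data and makes $u_i$ informative for the $i$-th coordinate vector.

**Theorem 4.** *For small $\varepsilon$, Algorithm 1 returns valid enclosures of width at most $\varepsilon$ at every $z$.*

(a) *For every $u$ it makes $O(\varepsilon^{-2/r})$ queries.*

(b) *Suppose each $a_i$ has an informative coordinate, and $u$ is random with density at most $\phi$ on $[0,1]^{d-1}$. Then the expected number of queries is at most*
$$C\phi\,\varepsilon^{-1/(r-1)}\log^C(1/\varepsilon).$$

*In the strongly convex case, the constants depend only on $r,p,d,|K|,\mu,M,\kappa$, the vectors $a_i$ and, in (b), the functions $\Phi_i$.*

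**Theorem 5.** *There is a constant $M_r$ with the following property. Suppose a deterministic algorithm encloses $w_1^\star$ and $w_2^\star$ to width $\varepsilon$ on every problem (3) with $\|f\|_{C^r},\|g\|_{C^r}\le M_r$. For small $\varepsilon$:*

(a) *On some such problem with $y_1=0$ it makes at least $c\,\varepsilon^{-2/r}$ queries.*

(b) *On the problem $f=g=0$ it makes at least $c\,\varepsilon^{-1/(r-1)}$ queries for every $y_1$.*

These results settle the dependence on $\varepsilon$ for fixed dimensions, with exact real-algebraic computation. The size of each algebraic subproblem is independent of $\varepsilon$. That size, the constants and the logarithmic exponent may all grow very quickly with $n$ and $p$. We make no claim about practical running time.

## 5 Conclusion

The local ODE description of the conformal path extends to the whole label range without any rank or complementarity condition. Degenerate ties reduce the approximation order from $r-1$ to $r/2$ and no further. Label noise restores the order $r-1$ in the query count, up to logarithms. It remains open whether those logarithms can be removed, and for which models the rates can be reached with constants polynomial in the dimension.

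## References

[1] D. Li. Generalized fast exact conformalization. *NeurIPS*, 2024.

[2] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[3] J. Lei. Fast exact conformalization of the lasso using piecewise linear homotopy. *Biometrika* 106, 2019.

[4] E. Ndiaye, I. Takeuchi. Computing full conformal prediction set with approximate homotopy. *NeurIPS*, 2019.

[5] E. Ndiaye, I. Takeuchi. Root-finding approaches for computing conformal prediction set. arXiv:2104.06648.

[6] D. L. Razafindrakoto, A. Celisse, J. Lacaille. Approximate full conformal prediction in an RKHS. arXiv:2601.13102.

[7] A. Bhattacharyya, B. Zhang, R. F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.

[8] H. Liu, P. Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812.

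[9] Q. Dong, P. Grigas, V. Gupta. Beyond discretization: learning the optimal solution path. arXiv:2410.14885.

[10] B. Gebken, K. Bieker, S. Peitz. On the structure of regularization paths for piecewise differentiable regularization terms. arXiv:2111.06775.

[11] M. Kojima. Strongly stable stationary solutions in nonlinear programs. In *Analysis and Computation of Fixed Points*, Academic Press, 1980.

[12] A. Shapiro. Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. *SIAM J. Control Optim.* 26, 1988.

[13] S. Dempe. Directional differentiability of optimal solutions under Slater's condition. *Math. Program.* 59, 1993.

[14] D. Ralph, S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. *Math. Program.* 70, 1995.

[15] B. Khatana, G. Panda. Second order directional derivative of optimal solution function in parametric programming problem. Optimization Online, 2025.

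[16] H. Gfrerer. Hölder continuity of solutions of perturbed optimization problems under Mangasarian–Fromovitz constraint qualification. In *Parametric Optimization and Related Topics*, Akademie-Verlag, 1987.

[17] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[18] R. DeVore. Nonlinear approximation. *Acta Numerica* 7, 1998.

[19] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[20] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

## A Proofs

### A.1 Preliminaries

Call a semialgebraic set or function *tame* if the number and degrees of the polynomials describing it are bounded in terms of $r$ and the dimensions, whatever their coefficients. Tubes are tame. We use three standard facts. The first two follow from the basic theorems in [19], applied with the coefficients as parameters.

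* **(F1)** Projections, boundaries, slices, sums and derivatives of tame objects are tame. A tame set has a cylindrical decomposition into $O(1)$ tame cells. A tame family of nonempty sets has a tame choice function.
* **(F2)** Fix $k$. After removing $O(1)$ points, the domain of a tame function of one variable consists of $O(1)$ open intervals. On each, the function is $C^k$, and it and its first $k$ derivatives are monotone and of constant sign. Its graph lies in the zero set of a nonzero polynomial of degree $O(1)$.
* **(F3)** If a cube in $\mathbb R^d$ is divided into $m^d$ equal cubes, a tame set of dimension less than $d$ meets $O(m^{d-1})$ of them [17, Chapter 5].

Call $(w,\theta)$ *$(S,h,B)$-stationary at $s$* if $\theta\in\Delta_S$, $\|w-w^\star(s)\|\le Bh$, and at $(w,s)$
$$
|D_k-\varphi_{(k)}|\le Bh\ \ (k\in S),\qquad\|\nabla\mathcal L\|\le Bh^{r-1},\qquad|D_k-D_l|\le Bh^r\ \ (k\sim l\text{ in }S).
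$$
For $\theta\in\Lambda(s)$, the pair $(w^\star(s),\theta)$ is $(A(s),h,1)$-stationary for every $h$.

**Lemma 1.** *Given $B$ and $\kappa$, there is $B'$ such that the following holds for small $h$ whenever $\|s-\bar s\|_\infty\le h$ and $\|w^\star(s)-w^\star(\bar s)\|\le\kappa h$. Every $(S,h,B)$-stationary pair at $s$ lies in the fiber of $\mathcal T_S(\bar s,h,B')$ over $s$. Every pair in the fiber of $\mathcal T_S(\bar s,h,B)$ over $s$ is $(S,h,B')$-stationary at $s$.*

*Proof.* All points involved are within $O(h)$ of $(\bar w,\bar s)$. There $D_k-\tilde D_k=O(h^r)$, and its gradient is $O(h^{r-1})$. The selections are Lipschitz on this ball, and hence so are the summands, which are continuous selections of them. Each inequality follows by the triangle inequality. ∎

We let $B_0$ be the value of $B'$ for $B=1$.

**Lemma 2.** *Given $B$, there is $C$ such that for all small $h$ and all $s,S$, any two $(S,h,B)$-stationary pairs $(w,\theta)$ and $(w',\theta')$ at $s$ satisfy $\|w-w'\|^2\le Ch^r$.*

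*Proof.* Put $e=w'-w$ and, suppressing $s$,
$$X=[\mathcal L(w',\theta)-\mathcal L(w,\theta)]+[\mathcal L(w,\theta')-\mathcal L(w',\theta')].$$
The vector $\theta-\theta'$ is supported in $S$ and sums to zero on each block. The near-ties at $w$ and at $w'$ therefore give $X=O(h^r)$. The linear terms in the Taylor expansions of the two brackets, at $w$ and $w'$ respectively, are $O(h^{r-1}\|e\|)=O(h^r)$. In the strongly convex case this gives $\mu\|e\|^2=O(h^r)$, with a uniform constant.

In general, suppose the claim fails along a sequence with $h\to0$ and $h^r=o(\|e\|^2)$. Pass to a subsequence on which $S$ is fixed and
$$s\to s_0,\qquad\theta\to\theta_0,\qquad\theta'\to\theta_0',\qquad e/\|e\|\to v.$$
Then $w,w'\to w^\star(s_0)$, $S\subseteq A(s_0)$ and $\theta_0,\theta_0'\in\Lambda(s_0)$. For $k\sim l$ in $S$, the function $D_k-D_l$ changes by $O(h^r)=o(\|e\|)$ from $w$ to $w'$. Thus $v\in\mathcal V(\theta_0)\cap\mathcal V(\theta_0')$. Dividing $X$ by $\|e\|^2$ and taking the limit gives $v^\top(H(\theta_0)+H(\theta_0'))v=0$. This contradicts Assumption 2. ∎

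**Lemma 3.** *Let $h$ be small, let $J$ be a closed interval of length at most $h$ with $\operatorname{diam}w^\star(J)\le\kappa h$, and let $a$ be a fixed vector. Steps 1–3 of Algorithm 1, run at scale $h$, use $O(1)$ queries and produce tame functions $\mathrm{lo}\le a^\top w^\star\le\mathrm{hi}$ on $J$ with*
$$\mathrm{hi}(z)-\mathrm{lo}(z)\le\sum_S\operatorname{width}_S(z)=O(h^{r/2}).$$
*Here $\operatorname{width}_S(z)$ is the diameter of the set of values $a^\top w$ on the fiber of $\mathcal T_S$ over $z$, and is $0$ for an empty fiber.*

*Proof.* The planar image $Y$ of the tubes is bounded and tame. By Lemma 1 it contains the graph of $a^\top w^\star$. A cylindrical decomposition cuts $J$ into $O(1)$ points and open intervals. At the points, which include the ends of $J$, refit and let both bounds be the exact value.

Over an open interval, $O(1)$ ordered continuous tame graphs divide the strip into open bands. Each band lies inside $Y$ or outside $Y$, and the two unbounded bands lie outside. The graph of $a^\top w^\star$ is connected, so it stays between the same two consecutive outside bands. One refit identifies them. Let $\mathrm{lo}$ and $\mathrm{hi}$ be their facing boundaries.

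Up to finitely many points, $[\mathrm{lo}(z),\mathrm{hi}(z)]$ lies in the fiber of $Y$, whose measure is at most $\sum_S\operatorname{width}_S(z)$. Lemmas 1 and 2 bound each width by $O(h^{r/2})$. ∎

### A.2 Proof of Theorem 1

**Part (a).** By continuity, $A(z)\subseteq A(z_0)$ for $z$ near $z_0$. In any open interval, $A$ is therefore constant near a point that minimizes $|A|$. Within that neighborhood, the rank is constant near a point that maximizes it. This proves density.

Let the signature be constant near $z_0$. Choose $\theta\in\Lambda(z_0)$ of minimal support, and an index $l_b$ of that support in each block $b$. Consider the functions $D_k-D_{l_b}$, where $k\ne l_b$ runs over the support in block $b$. Their gradients are independent, since otherwise we could move $\theta$ along a dependence until a weight vanished. Add tie functions to obtain a vector $\bar c$ whose gradients form a basis of the row space of $U$.

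Put $G=\sum_bD_{l_b}$ and consider the $C^{r-1}$ system
$$\nabla(G+\zeta^\top\bar c)=0,\qquad\bar c=0$$
in the unknowns $(w,\zeta)$. At $z_0$ it has a solution $(w^\star(z_0),\zeta_0)$ with $G+\zeta_0^\top\bar c=\mathcal L(\cdot,\theta,\cdot)$. Its Jacobian there is invertible, because $H(\theta)$ is positive definite on $\ker U\subseteq\mathcal V(\theta)$.

For nearby $z$, the gradients of $\bar c$ remain a basis of the row space of $U$, and this space contains $\nabla G$ by stationarity. So $w^\star(z)$ solves the system with some $\zeta(z)\to\zeta_0$. The implicit function theorem proves (a).

**Part (b).** We use the following known result ([11–13]; see [14]). Suppose a parametric nonlinear program with $C^2$ data satisfies, at a KKT point, the Mangasarian–Fromovitz condition and the strong second-order sufficient condition for every multiplier. Then for nearby parameters it has a locally unique KKT point, which is continuous and directionally differentiable in the parameter.

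Fix $z_0$, and let $S$ occur as $A(z)$ for $z$ arbitrarily close to $z_0$. Consider
$$\min_{w,\tau}\ \sum_b\tau_b\quad\text{s.t.}\quad D_k(w,z)\le\tau_{(k)}\quad(k\in S).$$
A limit of multipliers shows that $w^\star(z_0)$, with $\tau_b=\varphi_b$, is a KKT point at $z_0$. Raising every $\tau_b$ verifies the Mangasarian–Fromovitz condition, and Assumption 2 gives the second-order condition. We obtain finitely many directionally differentiable curves $w_S$, with $w^\star(z)=w_{A(z)}(z)$ near $z_0$.

The quotient $(w^\star(z_0+t)-w^\star(z_0))/t$ is continuous for $t>0$, and its distance to a finite set tends to zero as $t\downarrow0$. It therefore converges. The same holds on the left, so one-sided derivatives exist everywhere.

A subset of $\mathbb R$ has only countably many points that are isolated from one side, and there are finitely many signatures. Outside a countable set, $z_0$ is thus a limit from both sides of labels with its own signature. Take such labels $z_m=z_0+t_m\downarrow z_0$, with multipliers $\theta_m\to\theta\in\Lambda(z_0)$. Let $v$ be the right derivative at $z_0$.

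The ties hold at every $z_m$. Also $\nabla\mathcal L(w^\star(z_0),\theta_m,z_0)\in\operatorname{range}U^\top$, since $\theta_m-\theta$ has zero block sums. Subtract this vector from $\nabla\mathcal L(w^\star(z_m),\theta_m,z_m)=0$ and divide by $t_m$. In the limit,
$$
Uv+\partial_zc=0,\qquad H(\theta)v+\partial_z\nabla\mathcal L(w^\star(z_0),\theta,z_0)\in\operatorname{range}U^\top.\tag{6}
$$

Now let $\theta'\in\Lambda(z_0)$ be arbitrary. Write $\mathcal L(\cdot,\theta',\cdot)-\mathcal L(\cdot,\theta,\cdot)=\beta^\top c$, so that $U^\top\beta=0$. The matrices $U_m$ at $z_m$ converge to $U$ and have the same rank. Hence there are $\beta_m\to\beta$ with $U_m^\top\beta_m=0$, and
$$(U_m-U)^\top\beta_m/t_m=-U^\top\beta_m/t_m\in\operatorname{range}U^\top.$$
The left side converges to $(H(\theta')-H(\theta))v+\partial_z\nabla(\beta^\top c)$. So (6) holds for $\theta'$ as well.

The left derivative satisfies (6) for every multiplier by the same argument. Writing $v=-U^+\partial_zc+N\xi$ and multiplying the second relation by $N^\top$ shows that (2) is the only solution of (6). This proves (b).

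**Part (c).** In this part and in A.3, let $h_j=2^{-j}h_0$ for a small fixed $h_0$. Partition $[0,1]$ from left to right, ending an interval as soon as its length or the diameter of its image under $w^\star$ reaches $h_j$. By uniform continuity, the number $\nu_j$ of intervals is finite.

Apply Lemma 3 with $\kappa=1$ to each interval and each coordinate. This gives a curve $f_j$, tame on each interval, with
$$\sup_z\|f_j-w^\star\|\le e_j:=Ch_j^{r/2}.$$
Since $r>2$, we can choose $h_0$ so that $e_j\le h_{j+1}/4$ for all $j$. Let $V_j$ be the total variation of $f_j$, which is finite by (F2).

Let $i\in\{j,j+1\}$. On each interval of the $i$-th partition except the last, either the length is $h_i$ or $f_j$ has variation at least $h_i-2e_j\ge h_i/2$. Therefore
$$\nu_j+\nu_{j+1}\le C(1+V_j)/h_j.\tag{7}$$
The difference $f_{j+1}-f_j$ is bounded by $2e_j$. By (F2), its coordinates have $O(\nu_j+\nu_{j+1})$ monotone pieces and jumps. Combining this with (7) gives
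$$1+V_{j+1}\le(1+V_j)\big(1+Ch_j^{r/2-1}\big).$$
The product of these factors converges, so $\sup_jV_j<\infty$. Variation is lower semicontinuous under uniform limits, so $w^\star$ has finite length. Moreover, (7) gives
$$\nu_j=O(2^j).\tag{8}$$

A function that is differentiable outside a countable set maps null sets to null sets. By the Banach–Zarecki theorem, a continuous function of bounded variation with this property is absolutely continuous. Applying this to each coordinate finishes the proof. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *Fix $k\ge1$. Let $f$ be tame on a bounded interval, with $|f|\le1$, and let $0<\delta\le1$. There is a piecewise polynomial of degree less than $k$, with $O(\delta^{-1/k}\log(2/\delta))$ pieces, that is within $\delta$ of $f$ outside a finite set.*

*Proof.* By (F2), translation and reflection, it suffices to treat $(0,\ell/2]$, where $f$ is $C^k$ on $(0,\ell)$ and $|f^{(k)}|$ is monotone there. Take a $k$-th finite difference at $x$ with step $x/(2k)$, on the side where $|f^{(k)}|$ is larger. The mean value theorem gives
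$$|f^{(k)}(x)|\le(4k/x)^k.$$
So on any subinterval whose endpoints have ratio at most 2, $O(\delta^{-1/k})$ Taylor pieces suffice.

By (F2), $\sum_iq_i(f(x))x^i=0$ for a nonzero polynomial $\sum_iq_i(y)x^i$ of degree at most $D=O(1)$. Let $\alpha_i$ be the sum of the absolute values of the coefficients of $q_i$, and omit the indices with $\alpha_i=0$. For $R\ge2$, call $x$ *balanced* if $\alpha_ix^i/(\alpha_jx^j)\in[1/R,R]$ for some $i\ne j$. The balanced points are covered by $O(\log R)$ intervals of endpoint ratio at most 2.

The other points form $O(1)$ intervals. On each, one term $\alpha_ix^i$ exceeds every other by the factor $R$, so $|q_i(f(x))|\le D\alpha_i/R$. The image of such an interval under $f$ is an interval in $[-1,1]$, of length $\lambda$ say. If $\lambda>0$, Lagrange interpolation of $q_i$ at $D+1$ equally spaced points of its closure gives $\alpha_i\le C\lambda^{-D}\alpha_i/R$. With $R=C'\delta^{-D}$ for a large $C'$, we get $\lambda\le\delta$. One constant piece then suffices on that interval. ∎

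*Proof of Theorem 2.* Take the curves $f_j$ from A.2, and put $g_0=f_0$ and $g_j=f_j-f_{j-1}$. By (8), $g_j$ consists of $O(2^j)$ tame pieces, and its size is $O(2^{-jr/2})$. Let $k=\lfloor r/2\rfloor+1$ and fix $\sigma\in(r/2,k)$.

Given $m$, apply Lemma 4 to each coordinate of each piece of $g_j$, $j\le m$, with relative accuracy $2^{-\sigma(m-j)}$. Add the approximations. Outside a finite set, the sum differs from $w^\star$ by at most
$$e_m+C\sum_{j\le m}2^{-jr/2}\,2^{-\sigma(m-j)}=O(2^{-mr/2}).$$
Its number of breakpoints is at most
$$C\sum_{j\le m}2^j\,2^{\sigma(m-j)/k}(1+m-j)=O(2^m).$$
By continuity of $w^\star$, the error bound extends to the closure of every piece. Choosing $2^m\asymp\varepsilon^{-2/r}$ completes the proof. ∎

### A.4 Proof of Theorem 3

In (3), let $y_1=0$ and $f=g^2\gamma$ with $|\gamma|\le\frac12$. Put $v=g\gamma$. At a point $(t,v(t))$ the two selections of $\Omega$ tie. Give the absolute value the subgradient $-2\gamma(t)\in[-1,1]$. Wherever $\gamma$ is differentiable, the resulting subgradient of $F$ is
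$$\big(2t-z-2\gamma(g'v-f'),\ \ 2v-2\gamma g\big)=\big(2t-z+2vv',\ 0\big).$$
By strong convexity,
$$w^\star(z(t))=(t,v(t)),\qquad z(t)=2t+2v(t)v'(t).\tag{9}$$

For $t>0$ put
$$\omega(t)=t^3e^{2/(rt)},\qquad\gamma=\tfrac12\sin\omega,\qquad g=c_0e^{-1/t}.$$
Multiply $g$ by a smooth cutoff that equals 1 for $t\le1$ and 0 for $t\ge2$. Set $f=g=0$ for $t\le0$.

On $(0,2]$, $\omega$ is bounded away from zero and $\omega^{(j)}=O(t^{-2j}\omega)$. By the product and chain rules, for $j\le r$,
$$f^{(j)}(t)=O\big(e^{-2/t}t^{-2r}\omega^r\big)=O(t^r).$$
Thus $f\in C^r$, and for small $c_0$ the problem belongs to the family (3).

On a small interval $(0,t_0]$, $\omega$ is decreasing and $z(t)=2t+o(t)\in(0,1)$. The map $z(\cdot)$ is continuous, and injective by (9), so it is monotone. Define $t_\varepsilon$ by $g(t_\varepsilon)=4\varepsilon$. At the successive points of $[t_\varepsilon,t_0]$ where $\sin\omega=\pm1$, the values of $v$ alternate in sign and have size at least $2\varepsilon$. The number of these points is
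$$\omega(t_\varepsilon)/\pi-O(1)\ \ge\ c\,\varepsilon^{-2/r}/\log^3(1/\varepsilon).$$
An $\varepsilon$-approximation of $w_2^\star$ alternates in sign at the corresponding labels. A piece of degree $d_i$ can contain at most $d_i+1$ of them. ∎

### A.5 Proof of Theorem 4

Here $h_j$ is given by (5). The enclosures are valid by Lemma 3, and Step 4 outputs them only where their width is at most $\varepsilon$.

**The scales and part (a).** Put $c_j=h_j^{r-1}/\varepsilon$, so $c_0\le1/4$. All $h_j$ are powers of two, and
$$c_jh_j\le h_{j+1}\le h_j/2.\tag{10}$$
As long as $h_j>\varepsilon^{2/r}$, we have $c_j=c_0^{r^j}$ and $c_j>\varepsilon$. The sequence therefore reaches $\varepsilon^{2/r}$ after $O(\log\log(1/\varepsilon))$ levels, and it halves from then on. By Lemma 3 nothing is queued once $Ch_j^{r/2}\le\varepsilon$, which happens $O(1)$ levels later. So at most $\sum_j1/h_j=O(\varepsilon^{-2/r})$ intervals are processed, each with $O(1)$ queries. This proves (a).

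For (b) we show that tubes are thick only over a small set of parameters.

**Lemma 5.** *Fix $B$. Let $Q\subseteq[0,1]^d$ be a cube of small side $h$ and center $\bar s$. Let $\mathcal E(Q)$ be the set of $s\in Q$ such that, for some $S$ and $i$, the fiber of $\mathcal T_S(\bar s,h,B)$ over $s$ contains two pairs with $a_i^\top(w'-w)>\varepsilon'$. If each $a_i$ has an informative coordinate, then $\mathcal E(Q)$ is tame and*
$$\operatorname{vol}\mathcal E(Q)\le Ch^d\cdot h^{r-1}/\varepsilon'.$$

*Proof.* Tameness follows from (F1). Fix $S$ and $i$, and fix all coordinates of $s$ except the informative one, $t=s_i$. By Fubini's theorem it suffices to show that the resulting slice has length $O(h^r/\varepsilon')$.

By (F1) and (F2), the slice consists of $O(1)$ points and open intervals. On each interval we can choose the witnesses $w,\theta,w',\theta'$ as $C^1$ functions of $t$ with monotone coordinates. Then $w$ and $w'$ have total variation $O(h)$, while $\theta$ and $\theta'$ have total variation $O(1)$. By Lemma 1, both pairs are $(S,h,B')$-stationary. Define
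$$\psi(t)=\mathcal L(w',\theta',s)-\mathcal L(w,\theta,s).$$

We first bound $\psi$. By the near-ties, replacing $\theta'$ with $\theta$ changes it by $O(h^r)$. Taylor's formula at $w$ and Lemma 2 then give
$$|\psi|\le C\big(h^r+h^{r-1}\|w'-w\|+\|w'-w\|^2\big)=O(h^r).$$

Next we differentiate. The vectors $\dot\theta$ and $\dot\theta'$ are supported in $S$ and have zero block sums, so the chain rule gives
$$
\dot\psi=\Phi_i(a_i^\top w',s)-\Phi_i(a_i^\top w,s)+O(h^{r-1})\big(\|\dot w\|+\|\dot w'\|\big)+O(h^r)\big(\|\dot\theta\|+\|\dot\theta'\|\big).
$$
By Definition 2 and compactness, the difference of the $\Phi_i$ terms has a fixed sign and size at least $c\varepsilon'$. The remaining terms have integral $O(h^r)$. Integrating over the interval shows that $c\varepsilon'$ times its length is $O(h^r)$. ∎

**Part (b).** Apply Lemma 5 with $\varepsilon'=2^{-|K|}\varepsilon$, and with the constant $B$ obtained by applying Lemma 1 twice to $B_0$. A dyadic cube of side $h_j$ in $[0,1]^d$ is said to have level $j$. Mark all cubes of level 0. Mark a cube of level $j+1$ if its level-$j$ parent $Q$ is marked and it meets $\mathcal E(Q)$. The marking does not depend on the realized $u$.

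Almost surely $u$ lies in a unique dyadic cube $Q_j(u)$ of side $h_j$ for every $j$. We claim that if the algorithm processes an interval $J$ of length $h_j$, then $J\times Q_j(u)$ is marked.

This is clear for $j=0$. Suppose it holds for $J$, and that $J'\subset J$ is queued. By Lemma 3, there is $z\in J'$ over which one of the algorithm's tubes has width greater than $\varepsilon'$. Two pairs witness this width. By Lemma 1 they are approximately stationary at $(z,u)$. By Lemma 1 again, they lie in the tube with constant $B$ based at the center of $Q=J\times Q_j(u)$. Hence $(z,u)\in\mathcal E(Q)$, and $J'\times Q_{j+1}(u)$ is marked. This proves the claim.

Let $m=h_j/h_{j+1}$. A marked child of $Q$ either lies in $\mathcal E(Q)$ or meets its boundary, which is tame and has dimension less than $d$. By Lemma 5, (F3) and (10), the number of marked children is at most
$$Cc_jm^d+Cm^{d-1}\le C_1m^{d-1}.$$
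If $\nu_j$ now denotes the number of marked cubes of level $j$, it follows that
$$\nu_jh_j^{d-1}\le C_1^{\,j}\,\nu_0h_0^{d-1}=C_1^{\,j}/h_0.$$
The point $u$ falls in the projection of a given level-$j$ cube with probability at most $\phi h_j^{d-1}$. So the expected number of intervals processed at level $j$ is at most $\phi C_1^{\,j}/h_0$. Summing over $O(\log\log(1/\varepsilon))$ levels proves (b).

Finally, the only constant above that is not controlled by the listed parameters comes from the compactness argument in Lemma 2. That argument is not needed in the strongly convex case. ∎

### A.6 Proof of Theorem 5

Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $0\le\psi\le\psi(0)=\frac12$.

Run the algorithm on (3) with $f=0$ and $g$ constant, so that $w_1^\star=z/2$. Each query involves one value of $w_1$, either as the argument of an evaluation or as the result of a refit. If there are fewer than $c/\delta$ queries, some interval of length $\delta$ in $(0,\frac14)$ contains none of these values. Let $t_0$ be its center.

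Replace $f$ by a function of the class that is supported in this interval. Every evaluation gives the same answer as before. So does every refit, because the earlier answer is still stationary and $F$ is strongly convex. The algorithm therefore returns the same enclosure for both problems. It remains to choose $f$ so that the two paths differ by more than $\varepsilon$.

**(a)** Take $y_1=0$, $g\equiv4\varepsilon$, $\delta=g^{2/r}$ and $f=g^2\psi((t-t_0)/\delta)$. Then $f^{(j)}=O(g^{2-2j/r})$. This is bounded for $j\le r$ and tends to zero for $j\le2$, so the problem lies in the class. By (9), $w_2^\star(2t_0)=2\varepsilon$, whereas $w_2^\star(2t_0)=0$ when $f=0$. No enclosure of width $\varepsilon$ contains both values. Hence at least $c/\delta\asymp\varepsilon^{-2/r}$ queries are made.

**(b)** Take any $y_1$, $g\equiv0$ and $f=\delta^r\psi((t-t_0)/\delta)\ge0$, where $\delta^{r-1}\max\psi'=4\varepsilon$. Again the problem lies in the class. The first coordinate solves $z=2w_1+f'(w_1)$. Choose $t$ with $f'(t)=4\varepsilon$. At the label $z=2t+4\varepsilon$ we have $w_1^\star=t$, whereas $w_1^\star=t+2\varepsilon$ when $f=0$. Hence at least $c/\delta\asymp\varepsilon^{-1/(r-1)}$ queries are made. ∎
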